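\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\Kelly}{\mathrm{Kelly}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\title{Boldness in Numbers\\ \large Growth-Optimal Betting with Many Illiquid Accounts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximal long-run growth rate of capital spread over $N$ accounts when only a small fraction $e^{-L}$ of it can be moved in each round. The rounds are independent and identically distributed, each account offers a bounded number of assets, and the gain factors and their inverses satisfy a moment bound. For any $N$ and any dependence between the accounts, a single fixed bet with transfers at fixed intervals comes within $O(\sqrt{\ln L/L})$ of the best adaptive growth rate, with a constant independent of $N$. For independent identical accounts, that rate equals, to the same accuracy, the certainty-equivalent rate of an isoelastic player with risk parameter $\alpha=\ln N/(\ln N+L)$, and it is achieved by that player's bet. If such accounts form a strongly connected network with a small cap on each link, $\alpha$ is the exponent at which the matrix of $\alpha$-th powers of the caps has spectral radius one. For diffusions with a common drift and volatility under an overall cap, the isoelastic description holds for every correlation matrix. For even $p$-spin correlations, $\alpha$ is determined by the Parisi formula. Thus betting above the Kelly fraction can be necessary for maximizing almost sure growth itself.
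\end{abstract}

\section{Introduction}

Imagine that you own $N$ small ventures. Every day, each of them may stake any part of its own balance on its own fair coin. Heads multiply the stake by $1.3$ and tails by $0.75$. Overnight you may move money between the ventures, but no more than a fraction $\eps=e^{-L}$ of everything you own. You have no views on utility. You only want the total to grow as fast as possible, forever, with probability one. How much should each venture stake?

Two cases are easy. A single venture should follow Kelly~\cite{Kelly} and stake $1/3$, which gives the growth rate $\frac12\ln\frac{121}{120}\approx0.41\%$ per day. Staking $2/3$ gives no growth at all, and staking everything loses $1.27\%$ per day. With many ventures and free transfers, on the other hand, the coins average out and you should stake everything. In between lies a control problem with $N$ state variables. A rich venture may do well to be careful, a poor one has little to lose, and every decision may depend on all the balances.

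The coin is taken from Shalunov, Kitaev, Shalunov and Akopyan~\cite{SKSA}, who considered one account next to a fixed external capital. Their WKB analysis indicates that maximizing the expected logarithm of the total leads to the bets of a bolder player, one with utility $x^\alpha$ for some $\alpha>0$. They conclude that illiquidity justifies betting above the Kelly fraction. However, wherever their $\alpha$ stays positive, the expected gain is exponentially small in the number of rounds. As they point out, such gains matter only in combination.

We combine them, and find that the same boldness changes the growth rate of the total wealth. The results are as follows, under the assumptions of section~\ref{sec:game}.
\begin{itemize}
\item Feedback is asymptotically useless, however many accounts there are and however they depend on each other. With no transfers, one constant bet for all accounts maximizes the expected logarithm up to $O(\sqrt{n\ln n})$ in $n$ rounds (Theorem~\ref{th:sealed}). With an overall cap on transfers, one constant bet and a fixed calendar maximize the growth rate up to $O(\sqrt{\ln L/L})$ (Theorem~\ref{th:gate}).
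\item For independent identical accounts, the growth rate is that of an isoelastic player, to the same accuracy. The risk parameter depends only on the transfer limits. We find it for the overall cap and for every strongly connected network of small caps (Theorem~\ref{th:network} and Corollary~\ref{cor:indep}).
\item For diffusions with a common drift and volatility, the isoelastic description under an overall cap survives arbitrary correlations. The risk parameter is given by an information-theoretic formula (Theorem~\ref{th:diffusion}). For even $p$-spin correlations it is expressed through the Parisi measure of a spin glass (Corollary~\ref{cor:parisi}).
\end{itemize}
These statements are asymptotic in $L$, and are most informative when $\eps$ is a power of $1/N$. In the opening game with $\eps=1/N$ and $N\to\infty$, every venture should stake $2/3$. Left alone, each would stagnate. Together they grow at twice the Kelly rate, which no strategy with stakes of at most $1/3$ can match.

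\section{Accounts and utility functions}

\subsection{Illiquid Accounts}\label{sec:game}

There are $N\ge2$ accounts with $d$ assets each. In round $t$, the assets of account $i$ have positive gain factors $a_t(i)=(a_{t,1}(i),\dots,a_{t,d}(i))$. The arrays $\omega_t=(a_t(i))_{i\le N}$ are independent and identically distributed. Within a round the dependence is arbitrary, and different accounts may have different laws. We assume that
\begin{equation}\label{moments}
\EE\bigl[a_{t,b}(i)^2\bigr]\le M,\qquad \EE\bigl[a_{t,b}(i)^{-1}\bigr]\le M\qquad\text{for all } i,b.
\end{equation}
A \emph{bet} is a vector $\lambda$ in the probability simplex $\Delta\subset\mathbb{R}^d$. It multiplies the balance by $\lambda\cdot a_t(i)$. By convexity, this factor also satisfies~\eqref{moments}. Necessarily $M\ge1$, so its mean is at most $M$ as well. When the assets are cash and one gamble, we identify the bet with the staked fraction $\lambda\in[0,1]$.

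The player chooses a bet $\lambda_t(i)$ for each account, using the history $\FF_{t-1}$ of all accounts. Randomized strategies are covered by conditioning on the random seed. Let $X_t(i)$ be the balance after round $t$, and let $W_t=\sum_iX_t(i)$, with $W_0=1$. Transfers take place before each round, under one of three rules.
\begin{itemize}
\item \emph{Sealed accounts:} nothing can be moved.
\item \emph{A gate:} at most the fraction $\eps=e^{-L}$ of the total wealth can be moved.
\item \emph{A network:} account $i$ can send at most the fraction $\eps_{ij}$ of its balance to account $j$, where $\sum_j\eps_{ij}\le e^{-L}$.
\end{itemize}
The \emph{optimal growth rate} $G$ is the supremum of the numbers $v$ such that some strategy has $\liminf t^{-1}\ln W_t\ge v$ almost surely. Our upper bounds also hold for the upper limit. They use the following consequence of Markov's inequality and the Borel--Cantelli lemma: for $\theta>0$,
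\begin{equation}\label{BC}
\sup_t\,e^{-\theta vt}\,\EE W_t^\theta<\infty\qquad\Longrightarrow\qquad\limsup_{t\to\infty}t^{-1}\ln W_t\le v\quad\text{a.s.}
\end{equation}

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d$ and $M$, and $C$ may change from line to line. We assume that $L$ exceeds such a constant, and write
\[
\eta=\sqrt{\ln L/L}.
\]

\subsection{Isoelastic Utility Functions}

Suppose that all vectors $a_t(i)$ have the same law, that of $a$. For $0\le\alpha\le1$, put
\begin{equation}\label{gamma}
r(\alpha,\lambda)=\ln\EE(\lambda\cdot a)^\alpha,\qquad
\gamma(\alpha,\lambda)=\frac{r(\alpha,\lambda)}{\alpha},\qquad
\gamma(\alpha)=\max_{\lambda\in\Delta}\gamma(\alpha,\lambda),
\end{equation}
with $\gamma(0,\lambda)=\EE\ln(\lambda\cdot a)$. Let $\lambda_*(\alpha)$ be a maximizer. This is the bet of a player with utility $x^\alpha$, and $\gamma(\alpha)$ is the sure growth rate that this player would accept in exchange for the game. Following~\cite{SKSA}, where $\alpha\gamma(\alpha)$ is denoted by $\varkappa(\alpha)$, we call $\alpha$ the \emph{risk parameter}. The Kelly bet is $\lambda_\Kelly=\lambda_*(0)$.

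Let $Q$ be the tilted law with density $e^{-r(\alpha,\lambda)}(\lambda\cdot a)^\alpha$. The derivatives $r'$ and $r''$ in $\alpha$ are the mean and variance of $\ln(\lambda\cdot a)$ under $Q$. Since $z^\alpha\ln^2z\le z^2+z^{-1}$ and $\EE(\lambda\cdot a)^\alpha\ge1/M$, we have
\begin{equation}\label{tilt}
\EE_Q\ln^2(\lambda\cdot a)\le s^2,\qquad\text{where}\quad s=\sqrt2\,M.
\end{equation}
As $\gamma(\alpha,\lambda)=\int_0^1r'(u\alpha,\lambda)\,du$, it follows that
\begin{equation}\label{lip}
-s\le\gamma(\alpha,\lambda)\le r'(\alpha,\lambda)\le s,\qquad
0\le\partial_\alpha\gamma(\alpha,\lambda)\le M^2.
\end{equation}

\subsection{Log Optimization with Frictions}

With free transfers, the accounts form a single portfolio, and the Kelly strategy for that portfolio is growth-optimal~\cite{Kelly,Breiman}. Many simultaneous gambles are treated in this way in~\cite{MPZ,TL}. With proportional transaction costs, the optimum is described by a free boundary problem whose dimension grows with the number of assets~\cite{TKA,AST}. Morton and Pliska~\cite{MP} reduced a model with a charge on the total wealth to a single rebalancing cycle. Theorem~\ref{th:gate} below has a similar renewal form.

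If the bets and transfers are prescribed, the total wealth is the partition function of a directed polymer~\cite{MMZ,BM,GDB}. Growth rates of the form $\alpha^{-1}\ln\EE a^\alpha$ are familiar from the random energy model and from polymers on trees~\cite{Derrida,DS}. Those works concern given dynamics, possibly with a few tunable parameters. Here the comparison is with all adaptive strategies, and the errors are uniform in the number of accounts.

There are other derivations of utility functions from growth. Pham~\cite{Pham} and Stutzer~\cite{Stutzer} obtain a power utility from the probability of beating a given target rate. Robson~\cite{Robson} shows that natural selection evaluates individual risks linearly and common risks logarithmically. In our setting no target is given, and the whole range $0<\alpha<1$ arises from the limits on transfers.

\section{Sealed accounts and constant bets}

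Let $w$ be the probability vector of initial balances. If every account makes the same bet $\lambda$ in every round, the total after $n$ rounds is
\[
Z_n(w,\lambda)=\sum_iw_i\prod_{t=1}^n\lambda\cdot a_t(i).
\]
We write
\[
F_n(w,\lambda)=\EE\ln Z_n(w,\lambda),\qquad F_n(w)=\max_\lambda F_n(w,\lambda),\qquad F_n=\sup_wF_n(w).
\]
First we show that $\ln Z_n$ fluctuates no more than a single random walk. The argument is standard for directed polymers; see, for example,~\cite{LW}.

\begin{Proposition}\label{prop:conc}
We have $|F_n(w,\lambda)|\le n\ln M$, and for $0<\theta\le1$,
\[
\EE Z_n(w,\lambda)^\theta\le\exp\bigl(\theta F_n(w,\lambda)+2M^2\theta^2n\bigr).
\]
\end{Proposition}

\begin{proof}
Write $Z=Z_n(w,\lambda)$. Convexity of $1/z$ gives $\EE Z^{\pm1}\le M^n$, and the first claim follows by Jensen's inequality.

Let $Z^{(t)}$ be the same sum with round $t$ omitted. Then
\begin{equation}\label{loo}
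Z/Z^{(t)}=\sum_i\rho_i^{(t)}\,\lambda\cdot a_t(i),
\end{equation}
where $\rho^{(t)}$ is a probability vector determined by the other rounds. Hence $\xi_t=\ln(Z/Z^{(t)})$ satisfies $\EE[e^{\pm\xi_t}\mid\FF_{t-1}]\le M$. Since $Z^{(t)}$ does not involve round $t$, the martingale differences of $\ln Z$ are
\[
D_t=\EE[\xi_t\mid\FF_t]-\EE[\xi_t\mid\FF_{t-1}].
\]
Jensen's inequality gives $\EE[e^{\pm D_t}\mid\FF_{t-1}]\le M^2$. From $e^{\theta D}\le1+\theta D+\theta^2e^{|D|}$ we obtain $\EE[e^{\theta D_t}\mid\FF_{t-1}]\le e^{2M^2\theta^2}$. Now multiply over $t$.
\end{proof}

Next we pass to adaptive strategies. A union bound over strategies is of no use, because each of the $N$ accounts can react to all the others. Instead, we shuffle the rounds. This leaves every $Z_n(w,\lambda)$ unchanged and can be analyzed one account at a time. Averaging over permutations is a familiar form of Rao--Blackwellization~\cite{dRCGR}, and the expansion into single-asset strategies used below comes from the theory of universal portfolios~\cite{CO}.

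\begin{Proposition}\label{prop:moment}
Let $Y$ be the total after $n$ rounds of any strategy for sealed accounts with initial balances $w$. Then for $0<\theta\le1$,
\begin{equation}\label{key}
\EE Y^\theta\le(n+1)^{2d-2}\exp\bigl(\theta F_n(w)+2M^2\theta^2n\bigr).
\end{equation}
\end{Proposition}

\begin{proof}
Draw $\omega_1,\dots,\omega_n$, regard them as cards, and present them to the player in the order of an independent uniform permutation $\pi$. This does not change the law of $Y$. Fix the cards and one account, and drop the index of the account. Its gain is
\[
X=\prod_{t=1}^n\lambda_t\cdot a_{\pi(t)}=\sum_c\nu_\pi(c)\prod_{u=1}^na_{u,c(u)},\qquad
\nu_\pi(c)=\prod_{t=1}^n\lambda_{t,c(\pi(t))}.
\]
Here $c$ runs over the colorings of the cards by the $d$ assets, and $\lambda_t$ is a function of $\pi(1),\dots,\pi(t-1)$.

Suppose that $c$ uses color $b$ exactly $k_b$ times. We claim that
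\begin{equation}\label{colors}
\sum_\pi\nu_\pi(c)\le k_1!\cdots k_d!.
\end{equation}
Indeed, there are $k_b$ choices of a first card of color $b$. By induction on $n$, each contributes at most $\lambda_{1,b}\,k_1!\cdots k_d!/k_b$. Summing over the colors with $k_b>0$ proves~\eqref{colors}.

Let $\Delta_n$ be the set of bets whose coordinates are multiples of $1/n$. It has at most $(n+1)^{d-1}$ elements. The most likely value of the multinomial distribution with $n$ trials and probabilities $k/n$ is $k$. Therefore
\[
\frac{k_1!\cdots k_d!}{n!}\le(n+1)^{d-1}\prod_b(k_b/n)^{k_b}.
\]
Combine this with~\eqref{colors}. The colorings with counts $k$ then contribute to $\EE_\pi X$ at most $(n+1)^{d-1}\prod_u(k/n)\cdot a_u$, as one sees by expanding this product. Summing over $k$ and over the accounts gives
\begin{equation}\label{shuffle}
\EE_\pi Y\le(n+1)^{d-1}\sum_{\lambda\in\Delta_n}Z_n(w,\lambda).
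\end{equation}
The function $z^\theta$ is concave and subadditive. Hence
\[
\EE Y^\theta\le\EE(\EE_\pi Y)^\theta\le(n+1)^{d-1}\sum_{\lambda\in\Delta_n}\EE Z_n(w,\lambda)^\theta,
\]
and Proposition~\ref{prop:conc} finishes the proof.
\end{proof}

\begin{Theorem}\label{th:sealed}
Let $V_n(w)$ be the supremum of $\EE\ln W_n$ over all strategies for sealed accounts with initial balances $w$. For any $N$ and any dependence between the accounts,
\[
F_n(w)\le V_n(w)\le F_n(w)+2(d-1+M^2)\sqrt{n\ln(n+1)}.
\]
\end{Theorem}

\begin{proof}
Constant bets give the first inequality. For the second, use $\EE\ln Y\le\theta^{-1}\ln\EE Y^\theta$ and~\eqref{key} with $\theta=\sqrt{\ln(n+1)/n}$.
\end{proof}

The problem of~\cite{SKSA} is the case of two sealed accounts, one of them riskless. Theorem~\ref{th:sealed} is too coarse to see the exponentially small gains found there. But it is uniform in $N$, so it applies when exponentially many such gains add up.

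The best constant bet is generally not the Kelly bet. For identical gambles, the deviation always has the same sign.

\begin{Proposition}\label{prop:superkelly}
Suppose that each account offers cash and one gamble, and that all the gambles have the law of $a$. For any dependence between them, the function
\[
\lambda\mapsto F_n(w,\lambda)-n\,\EE\ln(1+\lambda(a-1))
\]
is nondecreasing on $[0,1]$. In particular, $F_n(w,\lambda)\le F_n(w,\lambda_\Kelly)$ for $\lambda\le\lambda_\Kelly$.
\end{Proposition}

\begin{proof}
Let $0\le\lambda<1$ and $\psi(z)=(z-1)/(1+\lambda(z-1))$. This function is concave for $z>0$, and $|\psi(z)|\le z+(1-\lambda)^{-1}$, which justifies differentiating under the expectation. With the weights of~\eqref{loo},
\[
\partial_\lambda F_n(w,\lambda)=\sum_{t=1}^n\EE\,\psi\Bigl(\sum_i\rho^{(t)}_ia_t(i)\Bigr)\ge n\,\EE\,\psi(a),
\]
because $\rho^{(t)}$ is independent of round $t$. The right-hand side is the derivative of the subtracted term. The endpoint $\lambda=1$ follows by continuity.
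\end{proof}

\section{Limited transfers and long-run growth}

Now open the gate. A \emph{calendar strategy} with parameters $(\tau,w,\lambda)$ makes the bet $\lambda$ in every account and every round. Once every $\tau$ rounds, it withdraws the fraction $\eps$ from each account and deals out the proceeds in the proportions $w$.

\begin{Theorem}\label{th:gate}
For the game with a gate, define
\begin{equation}\label{g}
\boxed{\;g=\sup_{\tau\ge1,\;w,\;\lambda}\frac{F_\tau(w,\lambda)-L}{\tau}\;}
\end{equation}
where $\tau$ is an integer. For any $N$ and any dependence between the accounts,
\[
g\le G\le g+C\sqrt{\ln L/L}.
\]
Calendar strategies achieve every growth rate below $g$.
\end{Theorem}

\begin{proof}
For a calendar strategy, count only the money that has just been dealt out. This gives $W_{(k+1)\tau}\ge\eps W_{k\tau}Z^{[k]}$, where the $Z^{[k]}$ are independent copies of $Z_\tau(w,\lambda)$. By the law of large numbers, the growth rate along multiples of $\tau$ is at least $(F_\tau(w,\lambda)-L)/\tau$. The logarithms of the partial results within period $k$ are integrable and identically distributed in $k$. They are therefore $o(k)$ almost surely, and the same rate holds at all times.

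Now take an arbitrary strategy. Ignore the withdrawals, which can only increase the balances, and follow each deposit forward in time with the bets that the strategy actually makes. The deposits made after round $u$ total at most $\eps W_u$. Hence
\begin{equation}\label{unroll}
W_t\le Y_t+\eps\sum_{u=0}^{t-1}W_u\,Y_{u,t}.
\end{equation}
Here $Y_t$ is what becomes of the initial balances, and $Y_{u,t}$ is what becomes of one unit distributed like the deposits after round $u$. (If there are no such deposits, use any distribution.) Conditionally on $\FF_u$, the variable $Y_{u,t}$ is the result of a strategy for sealed accounts over $t-u$ rounds.

Put $c=2M^2$, let $0<\theta\le1$, and let $K_n=(n+1)^{2d-2}\exp(\theta F_n+c\theta^2n)$. Proposition~\ref{prop:moment} and subadditivity of $z^\theta$ give
\[
\EE W_t^\theta\le K_t+e^{-\theta L}\sum_{u=0}^{t-1}K_{t-u}\,\EE W_u^\theta.
\]
In terms of $v=g+2c\theta$, $\;y_t=e^{-\theta vt}\,\EE W_t^\theta$ and $k_n=e^{-\theta L-\theta vn}K_n$, this reads
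\begin{equation}\label{renewal}
y_t\le e^{\theta L}k_t+\sum_{u=0}^{t-1}k_{t-u}\,y_u.
\end{equation}

We estimate $k_n$. By definition, $F_n-gn\le L$. Also $|F_n|\le n\ln M$, which implies $g\ge-\ln M$ and $F_n-gn\le cn$. Therefore
\[
k_n\le(n+1)^{2d-2}\exp\bigl(-\theta(L-cn)_+-c\theta^2n\bigr)\le(n+1)^{2d-2}e^{-\theta^2n}\,e^{-\theta^2L/2}.
\]
The last step uses $c\ge2$ and $\theta(L-cn)_++\frac12c\theta^2n\ge\frac12\theta^2L$. Choose $\theta^2=4d\ln L/L$. For large $L$, we have $\theta\le1$ and
\[
\sum_{n\ge1}k_n\le C\theta^{-2(2d-1)}L^{-2d}\le C/L\le\tfrac12.
\]
Since $y_0=1$, induction in~\eqref{renewal} gives $y_t\le e^{\theta L}$ for all $t$. By~\eqref{BC}, the growth rate is at most $v=g+8M^2\sqrt d\,\eta$.
\end{proof}

The upper bound used only the limit on deposits. So the theorem also holds for a different kind of illiquidity, where any amount can be sent but only the fraction $\eps$ of it arrives. In that version the calendar strategy withdraws everything.

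\section{The risk parameter of a network}

In this section all vectors $a_t(i)$ have the same law. Consider a network whose links $\{(i,j):\eps_{ij}>0\}$ form a strongly connected graph. Define its risk parameter $\alpha$ by
\begin{equation}\label{bowen}
\boxed{\;\text{the matrix }\bigl(\eps_{ij}^{\,\alpha}\bigr)\text{ has spectral radius }1,\;}
\end{equation}
where absent links give zero entries even for $\alpha=0$. The spectral radius is continuous and strictly decreasing in $\alpha$. It is at least $1$ at $\alpha=0$ and at most $e^{-L}$ at $\alpha=1$. So there is a unique solution in $[0,1)$. The same equation gives the dimension of a graph-directed fractal~\cite{MW}.

\begin{Theorem}\label{th:network}
Suppose that the accounts are independent and identically distributed, and that the network is strongly connected. With $\alpha$ defined by~\eqref{bowen},
\[
\gamma(\alpha)-C\sqrt{\ln L/L}\;\le\;G\;\le\;\gamma(\alpha)+C\ln L/L.
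\]
The lower bound is achieved by a strategy that makes the bet $\lambda_*(\alpha)$ in every account and every round. The upper bound does not require independence.
\end{Theorem}

The constant does not depend on the size or shape of the network. The strategy has a simple meaning in the language of~\cite{SKSA}. An account that bets $\lambda_*(\alpha)$ grows at the ``optimistic'' rate $v=r'(\alpha,\lambda_*(\alpha))$ for $\tau$ rounds with probability about $e^{-h\tau}$, where $h=\alpha(v-\gamma(\alpha))$. We seed enough accounts for one of them to succeed, and then start again from the winner. Seeding costs $h/\alpha$ per round, which leaves $\gamma(\alpha)$.

\begin{proof}
Let $u$ be the positive Perron eigenvector, so that $\sum_j\eps_{ij}^\alpha u_j=u_i$.

\emph{Upper bound.} Put $\delta=2\ln L/L$ and $\beta=\alpha+\delta$. If $\beta>1$, use $\EE W_t\le e^{\gamma(1)t}$ together with~\eqref{BC} and~\eqref{lip}. Otherwise, consider $\Psi_t=\sum_iu_iX_t(i)^\beta$. After the transfers, account $j$ holds at most $X_t(j)+\sum_i\eps_{ij}X_t(i)$. Since $z^\beta$ is subadditive and $\eps_{ij}^\beta\le L^{-2}\eps_{ij}^\alpha$, the transfers multiply $\Psi_t$ by at most $1+L^{-2}$. The next round multiplies its expectation by at most $e^{\beta\gamma(\beta)}$. As $W_t^\beta\le\Psi_t/\min_iu_i$, we get from~\eqref{BC} that
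\[
G\le\gamma(\beta)+L^{-2}/\beta\le\gamma(\alpha)+M^2\delta+1/L.
\]

\emph{Lower bound.} Use the bet $\lambda=\lambda_*(\alpha)$ everywhere, and write $\gamma=\gamma(\alpha)$ and $v=r'(\alpha,\lambda)$. If $\alpha<\eta$, make no transfers. The growth rate is then $\gamma(0,\lambda)\ge\gamma-M^2\eta$ by~\eqref{lip}. From now on let $\alpha\ge\eta$.

\emph{Step 1: which accounts to seed.} The numbers $P_{ij}=\eps_{ij}^\alpha u_j/u_i$ sum to $1$ over $j$. Give each link the cost
\begin{equation}\label{cost}
c_{ij}=\frac1\alpha\ln\frac1{P_{ij}}=\ln\frac1{\eps_{ij}}+\frac1\alpha\ln\frac{u_i}{u_j}\;\ge0.
\end{equation}
Fix $i$. Since $\sum_{m\ge1}1/(2m^2)<1$, there is an integer $m=m_i\ge1$ such that the set $A_i=\{j:m-1\le c_{ij}<m\}$ has $\sum_{j\in A_i}P_{ij}\ge1/(2m^2)$. Each term is at most $e^{-\alpha(m-1)}$, so
\begin{equation}\label{count}
|A_i|\ge\tfrac32\,m\,e^{\alpha R},\qquad\text{where}\quad R=m-1-\alpha^{-1}\ln(3m^3).
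\end{equation}
Using $\ln m\le\ln L+m/L$, $\;\alpha\ge\eta$ and $\eta^2L=\ln L\ge1$, we find
\begin{equation}\label{slack}
m-R\le C\eta(L+m).
\end{equation}

\emph{Step 2: how long to wait.} Let $\ph(\tau)=(v-\gamma)\tau+2s\sqrt\tau$. Let $\tau=\tau_i$ be the largest positive integer with $\ph(\tau)\le R$, or $\tau=1$ if there is none. In both cases $R\le\ph(\tau)+C\le C\tau$. Together with~\eqref{slack}, this gives, for large $L$,
\begin{equation}\label{duration}
m\le C(\tau+\eta L).
\end{equation}

Let $S_j$ be the logarithm of the gain of account $j$ over $\tau$ rounds, and let $S=\max_{j\in A_i}S_j$. We claim that
\begin{equation}\label{best}
\EE S\ge v\tau-C\sqrt\tau.
\end{equation}
For $\tau=1$ this follows from~\eqref{lip}. Otherwise $\ph(\tau)\le R$, and in particular $\tau\le m^2$. By~\eqref{tilt} and Chebyshev's inequality, the event $|S_j-v\tau|\le2s\sqrt\tau$ has probability at least $3/4$ under $Q^{\otimes\tau}$. The true law has density $e^{-\alpha(S_j-\gamma\tau)}$ with respect to $Q^{\otimes\tau}$. So the true probability of this event is at least $\frac34e^{-\alpha\ph(\tau)}\ge\frac34e^{-\alpha R}$. By independence and~\eqref{count}, the event fails for all $j\in A_i$ with probability at most $e^{-m}$. In that case we bound $S$ below by one fixed $S_j$. Since $\EE S_j^2\le s^2\tau^2$, the Cauchy--Schwarz inequality gives
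\[
\EE S\ge v\tau-2s\sqrt\tau-2s\tau e^{-m/2}.
\]
This proves~\eqref{best}, because $m^2e^{-m/2}$ is bounded.

Now $v\tau=\gamma\tau+\ph(\tau)-2s\sqrt\tau\ge\gamma\tau+R-C\sqrt\tau$, and $\sqrt\tau\le\eta(\tau+L)$. With~\eqref{slack} and~\eqref{duration}, we arrive at
\begin{equation}\label{stage}
\EE S-m_i\ge\gamma\tau_i-C\eta(\tau_i+L).
\end{equation}

\emph{Step 3: the strategy.} Start at an account $i_0$ with a positive balance. When the current account is $i$, send the fraction $\eps_{ij}$ of its balance to each $j\in A_i$ and play $\tau_i$ rounds. Then make the account with the largest $S_j$ current.

Consider $K$ stages, with current accounts $i_0,\dots,i_K$, total duration $T$, and maxima $S^{(0)},\dots,S^{(K-1)}$. The terms with $u$ in~\eqref{cost} telescope, so
\begin{equation}\label{telescope}
KL\le\sum_{k<K}\ln\frac1{\eps_{i_ki_{k+1}}}\le\sum_{k<K}m_{i_k}+o(K).
\end{equation}
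Here $o(K)$ refers to $K\to\infty$ with the network fixed. By~\eqref{duration}, this implies $KL\le CT+o(K)$ for large $L$. Following the money along $i_0,\dots,i_K$ gives
\[
\ln W_T\ge\sum_{k<K}\bigl(S^{(k)}-m_{i_k}\bigr)-o(K).
\]
Given the past, $S^{(k)}$ has one of finitely many laws, each of finite variance. The strong law for martingales and~\eqref{stage} therefore yield, almost surely,
\[
\ln W_T\ge\gamma T-C\eta(T+KL)-o(K)\ge(\gamma-C\eta)T-o(T).
\]
Finally, the stages have bounded lengths, and the logarithmic gains of a seeded account within a stage have bounded second moments. These gains are $o(K)$ almost surely, so the same rate holds at all times.
\end{proof}

For example, if every account has $D$ outgoing links with cap $\eps_0$ each, then $\alpha=\ln D/\ln(1/\eps_0)$, whatever the graph. We can also evaluate the game with a gate.

\begin{Corollary}\label{cor:indep}
For independent identically distributed accounts with a gate,
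\begin{equation}\label{alphaN}
G=\gamma(\alpha)+O\bigl(\sqrt{\ln L/L}\bigr),\qquad\text{where}\quad\alpha=\frac{\ln N}{\ln N+L}.
\end{equation}
A calendar strategy with the bet $\lambda_*(\alpha)$ achieves this rate to the same accuracy. For dependent accounts with the same individual law, the right-hand side is an upper bound.
\end{Corollary}

\begin{proof}
For any dependence, Jensen's inequality and $\sum_iw_i^\alpha\le N^{1-\alpha}$ give
\[
F_\tau(w,\lambda)\le\alpha^{-1}\ln\EE Z_\tau(w,\lambda)^\alpha\le\frac{1-\alpha}{\alpha}\ln N+\tau\gamma(\alpha)=L+\tau\gamma(\alpha).
\]
Thus $g\le\gamma(\alpha)$, and Theorem~\ref{th:gate} gives the upper bound. The gate permits every strategy of the network $\eps_{ij}=\eps/N$, for which~\eqref{bowen} reads $N(\eps/N)^\alpha=1$. Theorem~\ref{th:network} gives the lower bound with the bet $\lambda_*(\alpha)$. To obtain a calendar strategy, apply Theorem~\ref{th:gate} to the game whose only asset has the gain factor $\lambda_*(\alpha)\cdot a$.
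\end{proof}

\section{Correlated diffusions}

When the gambles are diffusions, formula~\eqref{g} can be evaluated for any correlations. Let $B_t(i)$ be the coordinates of a Brownian motion whose covariance matrix $\Gamma$ has unit diagonal and is otherwise arbitrary. Let
\begin{equation}\label{sde}
dX_t(i)=\lambda_t(i)\,X_t(i)\,\bigl(\mu\,dt+\sigma\,dB_t(i)\bigr),\qquad\mu,\sigma>0.
\end{equation}
The fractions $\lambda_t(i)\in[0,1]$ may be adjusted continuously, using the history of all accounts. Transfers through the gate take place at integer times, and growth rates are measured along these times. In this section, the constants $C$ depend only on $\mu$ and $\sigma$. The quantities of~\eqref{gamma} become
\[
\gamma(\alpha)=\max_{0\le\lambda\le1}\Bigl(\mu\lambda-\frac{1-\alpha}{2}\sigma^2\lambda^2\Bigr),\qquad
\lambda_*(\alpha)=\min\Bigl\{1,\frac{\mu}{(1-\alpha)\sigma^2}\Bigr\}.
\]

Let $H$ be a centered Gaussian vector with covariance $\Gamma$. A constant fraction gives
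\begin{equation}\label{Fgauss}
F_n(w,\lambda)=n\bigl(\mu\lambda-\tfrac12\sigma^2\lambda^2\bigr)+\Phi_w(\sigma\lambda\sqrt n),\qquad
\Phi_w(\beta)=\EE\ln\sum_iw_ie^{\beta H_i}.
\end{equation}
The free energy $\Phi_w$ is convex and nondecreasing for $\beta\ge0$, and $0\le\Phi_w(\beta)\le\beta^2/2$.

\begin{Theorem}\label{th:diffusion}
Consider the model~\eqref{sde} with any $N$ and any correlation matrix $\Gamma$. For sealed accounts, $0\le V_n(w)-F_n(w)\le C\sqrt{n\ln(n+1)}$. With a gate,
\[
G=\gamma(\alpha)+O\bigl(\sqrt{\ln L/L}\bigr),
\]
and a calendar strategy with the fraction $\lambda_*(\alpha)$ achieves this rate to the same accuracy. Here
\begin{equation}\label{alphainfo}
\boxed{\;\alpha=\sup_{w,\;\beta>0}\frac{2\,(\Phi_w(\beta)-L)}{\beta^2}=\sup_J\frac{(\EE H_J)_+^2}{2\,\bigl(I(J;H)+L\bigr)}\;}
\end{equation}
where $J$ runs over the random accounts jointly distributed with $H$, and $I$ is the mutual information.
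\end{Theorem}

Note that $\alpha$ depends on the correlations and on the gate, but not on the drift or the volatility.

\begin{proof}
\emph{The moment bound.} Under a constant fraction, the gain over a unit of time and its inverse have means at most $M=e^{\mu+\sigma^2}$. This is all that the proof of Proposition~\ref{prop:conc} uses. We need a substitute for~\eqref{shuffle}.

Fix a sealed strategy on $[0,n]$ and an account $i$. Let $X_t$ be the gain of this account, and let $X_t^\lambda$ be its gain under a constant fraction $\lambda$. Put $T=n+1$. The processes $B_t(j)-\Gamma_{ij}B_t(i)$ are jointly independent of $B(i)$. Condition on their entire paths, so that the strategy is adapted to $B(i)$ alone.

Condition also on $B_T(i)=uT$. Let $P_u$ be the law of a Brownian motion with drift $u$. A direct calculation with Gaussian densities shows that the conditional law of $B(i)$ on $[0,n]$ has the density
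\[
\sqrt T\,e^{-z^2/2},\qquad z=B_n(i)-un,
\]
with respect to $P_u$. Let $\hat\lambda$ maximize $f(\lambda)=\lambda(\mu+\sigma u)-\sigma^2\lambda^2/2$ on $[0,1]$. Under $P_u$, the ratio $X_t/X_t^{\hat\lambda}$ has the relative drift $(\lambda_t-\hat\lambda)f'(\hat\lambda)\le0$, so it is a supermartingale. Also $X_n^{\hat\lambda}=\exp(nf(\hat\lambda)+\sigma\hat\lambda z)$, and $f(\hat\lambda)\ge0$. Hence the conditional mean of $X_n$ is at most
\[
\sqrt T\,e^{nf(\hat\lambda)}\sup_ze^{\sigma\hat\lambda z-z^2/2}\le\sqrt T\,e^{\sigma^2/2}\,e^{Tf(\hat\lambda)}.
\]
We have $e^{Tf(\lambda)}=X_T^\lambda$ for every $\lambda$. Rounding $\hat\lambda$ to a multiple of $1/T$ lowers $Tf$ by at most $\sigma^2/2$, since $\hat\lambda$ is either an endpoint or a stationary point. The resulting bound depends only on $B_T(i)$, and our conditioning determines the whole vector $B_T$. Summing over the accounts gives
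\[
\EE[\,Y\mid B_T\,]\le e^{\sigma^2}\sqrt T\,\sum_{k=0}^TZ_T(w,k/T).
\]
By Jensen's inequality, $F_{n+1}(w,\lambda)\le F_n(w,\lambda)+\mu$. We thus obtain~\eqref{key} with the prefactor $C(n+1)^2$. The proofs of Theorems~\ref{th:sealed} and~\ref{th:gate} now apply with $d=2$, the extra factor affecting only the constants. This proves the statement about sealed accounts and shows that $G=g+O(\eta)$.

\emph{The value of $g$.} Define $\alpha$ by the first expression in~\eqref{alphainfo}. Then $0\le\alpha\le1$ and $\Phi_w(\beta)-L\le\alpha\beta^2/2$. Substituting~\eqref{Fgauss} in~\eqref{g} gives $g\le\gamma(\alpha)$.

For the reverse inequality, take $\lambda=\lambda_*(\alpha)$. If $\alpha=0$, let $\tau\to\infty$. Otherwise choose $w$ and $\beta$ for which $\alpha'=2(\Phi_w(\beta)-L)/\beta^2$ is positive and arbitrarily close to $\alpha$. Then $\beta^2\ge2L$, so $\tau_0=\beta^2/(\sigma\lambda)^2\ge2L/\sigma^2$. For $\tau=\lceil\tau_0\rceil$, monotonicity of $\Phi_w$ gives
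\[
\frac{F_\tau(w,\lambda)-L}{\tau}\ge\mu\lambda-\frac{\sigma^2\lambda^2}{2}\Bigl(1-\alpha'\frac{\tau_0}{\tau}\Bigr)\ge\mu\lambda-\frac{1-\alpha'}{2}\sigma^2\lambda^2-\frac{\sigma^4}{4L}.
\]

\emph{The information formula.} Let $D$ denote the relative entropy. By the Gibbs variational principle, $\ln\sum_iw_ie^{\beta H_i}$ is the maximum of $\beta\sum_i\rho_iH_i-D(\rho\|w)$ over probability vectors $\rho$. Regard $\rho$ as the conditional law of $J$ given $H$. Then $\EE D(\rho\|w)=I(J;H)+D(\operatorname{law}J\,\|\,w)$. Hence
\[
\sup_w\Phi_w(\beta)=\sup_J\bigl(\beta\,\EE H_J-I(J;H)\bigr).
\]
Optimizing over $\beta$ gives the second expression in~\eqref{alphainfo}.
\end{proof}

Formula~\eqref{alphainfo} tells us when the risk parameter is appreciable. Let $\NN(\delta)$ be the least number of accounts such that every account is within distance $\delta$ of one of them, the distance being $\sqrt{2-2\Gamma_{ij}}$.

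\begin{Proposition}
There is an absolute constant $c_0>0$ such that for every $\delta>0$,
\[
c_0\,\delta^2\min\Bigl\{1,\frac{\ln\NN(\delta)}{L}\Bigr\}\le\alpha\le\delta^2+\frac{\ln\NN(\delta)}{L}.
\]
\end{Proposition}

\begin{proof}
Choose $m=\min\{\NN(\delta),\lfloor e^L\rfloor\}$ accounts at mutual distances above $\delta$, and let $J$ maximize $H$ among them. Then $I(J;H)\le\ln m\le L$. By Sudakov's inequality, $\EE H_J$ is at least an absolute constant times $\delta\sqrt{\ln m}$. This gives the lower bound.

For the upper bound, write $H_i$ as the value at the nearest center plus a remainder of variance at most $\delta^2$. The expected maximum over the centers is at most $\sqrt{2\ln\NN(\delta)}$. The expected remainder at $J$ is at most $\delta\sqrt{2I(J;H)}$ by the inequality of Russo and Zou~\cite{RZ}. Apply the Cauchy--Schwarz inequality to the sum of these two terms.
\end{proof}

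So $\alpha$ stays away from zero as $L\to\infty$ exactly when there are at least a positive power of $1/\eps$ accounts whose mutual correlations stay away from $1$.

We end with a family that can be solved completely. Label the accounts by $x\in\{-1,1\}^k$ and let $\Gamma_{xy}=(x\cdot y/k)^p$, where $p\ge2$ is even. For $p=2$, account $x$ is exposed to $k^2$ common factors with the signs $x_ax_b$. For uniform $w$, the function $\Phi_w$ is the free energy of the $p$-spin glass, and we use the following known results.

Given a distribution function $\zeta$ on $[0,1]$, let $\Psi(q,z)$ solve
\[
\partial_q\Psi+\tfrac12\beta^2p(p-1)q^{p-2}\bigl(\partial_z^2\Psi+\zeta(q)(\partial_z\Psi)^2\bigr)=0,\qquad\Psi(1,z)=\ln\cosh z.
\]
The Parisi formula, proved by Talagrand~\cite{Talagrand}, states that
\[
\lim_{k\to\infty}\frac{\Phi_w(\beta\sqrt k)}{k}=\PP(\beta)=\min_\zeta\Bigl\{\Psi(0,0)-\tfrac12\beta^2p(p-1)\int_0^1q^{p-1}\zeta(q)\,dq\Bigr\}.
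\]
The minimizer $\zeta_\beta$ is unique~\cite{AC}, and $\PP'(\beta)=\beta\bigl(1-\int q^p\,d\zeta_\beta(q)\bigr)$~\cite{Panchenko}. The function $\PP$ is convex and equals $\beta^2/2$ for small $\beta$.

\begin{Corollary}\label{cor:parisi}
Consider these correlations as $k\to\infty$. For sealed accounts with equal initial balances and $n/k\to t>0$,
\[
\frac{V_n}{k}\to\max_{0\le\lambda\le1}\Bigl\{t\bigl(\mu\lambda-\tfrac12\sigma^2\lambda^2\bigr)+\PP(\sigma\lambda\sqrt t)\Bigr\}.
\]
For a gate with $L/k\to\ell>0$, we have $G\to\gamma(\alpha_\infty)$, where
\[
\alpha_\infty=\max_{\beta>0}\frac{2(\PP(\beta)-\ell)}{\beta^2}.
\]
At any maximizing $\beta$, the risk aversion is $1-\alpha_\infty=\int q^p\,d\zeta_\beta(q)$.
\end{Corollary}

\begin{proof}
By convexity and monotonicity, the convergence in the Parisi formula is uniform on bounded intervals. So the first claim follows from Theorem~\ref{th:diffusion} and~\eqref{Fgauss}.

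The function $\Phi_w$ is concave in $w$ and invariant under sign changes of the coordinates, which act transitively on the accounts. Hence uniform $w$ is optimal in~\eqref{alphainfo}. The bound
\[
\Phi_w(\beta\sqrt k)/k\le\min\bigl\{\beta^2/2,\;\beta\sqrt{2\ln2}\bigr\}
\]
shows that the ratio to be maximized is negative for small $\beta$ and at most $O(1/\beta)$ for large $\beta$, uniformly in large $k$. Since $\PP$ is unbounded, the limiting supremum is positive. It is therefore attained, and $\alpha\to\alpha_\infty$. At a maximizer, differentiation gives $\alpha_\infty=\PP'(\beta)/\beta$.
\end{proof}

In words, the asymptotically optimal bet is the Kelly bet divided by the mean correlation under the Parisi measure, capped at $1$.

\section{Conclusion}

Let us return to the ventures and their independent coins. Corollary~\ref{cor:indep} gives the following limits as $N\to\infty$. The rates are per day.
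\[
\begin{array}{c|c|c|c|c}
\eps&\alpha&\text{stake}&\text{one venture alone}&\text{all ventures together}\\ \hline
e^{-N}&0&1/3&+0.41\%&+0.41\%\\
N^{-1}&1/2&2/3&0&+0.83\%\\
N^{-1/3}&3/4&1&-1.27\%&+1.55\%
\end{array}
\]
In the middle row, the gain factors are $6/5$ and $5/6$, and $\gamma(1/2)=\ln\frac{121}{120}$ is exactly twice the Kelly rate. Suppose that you insisted on never staking more than $1/3$. This amounts to replacing the gamble by one with gain factors $11/10$ and $11/12$. The same corollary then limits you to $0.62\%$, however cleverly you time the bets and transfers. In the last row, every venture plays a strategy that would ruin it in isolation, and the total grows at the best possible rate.

The numbers in the table are limits. Our error bounds decay slowly and do not certify them at everyday values of $N$ and $\eps$. We have also treated arbitrary dependence only for sealed accounts and for the gate, and arbitrary networks only for independent accounts. For networks of dependent accounts with a common law, we have proved just the upper bound.

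Within these limits, the risk parameter needs no psychological interpretation. A player who cares only about almost sure growth can do asymptotically no better than to instruct every account to maximize an isoelastic utility. For independent identical accounts, the relative risk aversion of that utility is $L/(L+\ln N)$. It is set by how hard it is to move money, compared with the number of places where the money can go.

\end{document}
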